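\documentclass[10pt, a4paper]{article}

\usepackage[a4paper, total={16cm, 25cm}]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\clip}[1]{\langle #1\rangle}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Qh}{\widehat{Q}}

\begin{document}

\LARGE
\noindent \textbf{Distribution-Free Guarantees for Incremental Estimation of Multiple Quantiles in Data Streams}
\normalsize
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The MDUMIQE recursion of Hammer, Yazidi and Rue estimates several quantiles of a data stream and keeps them ordered by tying each step to the distance between neighbouring estimates. Its known guarantee is a limit statement, without a rate, for independent samples from a fixed density. We prove a finite-sample error bound for the unmodified recursion that holds for every stationary stream of positive observations. The distribution is arbitrary, several target quantiles may coincide, and the constants depend only on the target probabilities. In particular, the recursion is consistent on every ergodic stream. For drifting streams with separated quantiles and a local growth condition, we show that it attains the minimax tracking error at an unknown and changing scale. We also obtain the joint normal limit of the estimates.
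\end{abstract}

\section{Introduction}

We study the estimation of several quantiles from observations that arrive one at a time, when only one number can be stored for each quantile. The task arises, for example, in monitoring response times, traffic counts and financial losses. A theory for such streams has to allow for the following features:
\begin{itemize}
\item[1.] The data are often rounded or discrete. There may be no density, and several target quantiles may be equal.
\item[2.] Successive observations are dependent.
\item[3.] The location and the spread of the data are unknown and change with time.
\end{itemize}

Incremental quantile estimators are stochastic approximation schemes, an early example being that of Tierney \cite{tierney}. The DUMIQE of Yazidi and Hammer \cite{yh} uses multiplicative steps of constant size, so that it can follow a moving target. When it is run for several probabilities, the estimates may cross. Hammer, Yazidi and Rue \cite{hyr} prevent this by making each step proportional to a gain $\beta$ and to the distance from the nearest neighbouring estimate. They call the method MDUMIQE. A later construction based on conditional quantiles is given in \cite{joint}.

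Theorem 1 of \cite{hyr} states that the MDUMIQE estimates converge to the true quantiles as $\beta\to0$ and $n\beta\to\infty$. The argument uses independent samples and a density that is positive at the targets, and applies a one-dimensional theorem of Norman \cite{norman} to each estimate separately. However, a single estimate is not a Markov process, and its step vanishes as it approaches a neighbour. The argument therefore leaves open whether the estimates can bunch together and stall at a wrong place. We know of no later result that settles this point or gives a rate for MDUMIQE.

Much more is known for recursions whose step sizes are fixed in advance. Wei et al.\ \cite{wei} prove a central limit theorem for one quantile and a constant step. Li, Lei and Wu \cite{llw} treat one quantile of a stream with finite memory and a smooth density. Chen, Keilbar and Wu \cite{ckw} keep the estimates ordered by smoothing the update. They obtain tail bounds and Gaussian approximations for decreasing steps and independent samples from a smooth density that is bounded below at the targets.

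Another group of methods comes from online conformal prediction. Ding, Gibbs and Tibshirani \cite{dgt} and Liu, Dobriban and Orabona \cite{ldo} produce ordered estimates with the correct long-run coverage on adversarial sequences. Ochoa Rivera and Tewari \cite{ot} bound the average squared error under drift, for data in a known bounded interval with a density bounded below. These results concern averages over time and do not locate the current estimate. Outside the incremental family, distribution-free rank guarantees are known for selection algorithms that work in phases on a randomly ordered stream \cite{gm}.

In this paper we analyse MDUMIQE exactly as it is defined in \cite{hyr}. The main result, Theorem \ref{thm:main}, says that on any stationary stream the current estimates are about as reliable as the empirical distribution function of $1/\beta$ observations. It needs no density, moment, mixing or separation condition. To our knowledge it is the first bound of this kind for an order-preserving incremental estimator. Theorem \ref{thm:track} gives the minimax tracking error under drift, with a gain that does not depend on the scale of the data. Theorem \ref{thm:clt} gives the joint limit law. The main new step is a deterministic proof that the estimates cannot stall. It measures the gap between two estimates by the time needed to travel across it.

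\section{Estimation of multiple quantiles}

Let $X_0,X_1,\ldots$ be positive random variables. As noted in \cite{hyr}, real-valued data can first be exponentiated. Let $F_n$ be the distribution function of $X_n$ and let $Q_n(p)=\inf\{x:F_n(x)\ge p\}$. For a stationary stream we drop the index $n$. Fix $K\ge2$ probabilities $0<q_1<\cdots<q_K<1$, and put
\[
\Delta=\min\{q_1,\ q_2-q_1,\ \ldots,\ q_K-q_{K-1},\ 1-q_K\}.
\]
The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on $\Delta$ unless we say otherwise. Note that $K\le1/\Delta$. We write $\log^+t=\log\max\{t,1\}$.

\subsection{Multiple quantile DUMIQE}

Start from any fixed values $0<\Qh_0(q_1)<\cdots<\Qh_0(q_K)$. Put $G_0=G_K=\infty$ and, for $1\le j<K$ and $1\le k\le K$,
\[
G_j(n)=\frac{\Qh_n(q_{j+1})-\Qh_n(q_j)}{(1-q_{j+1})\Qh_n(q_{j+1})+q_j\Qh_n(q_j)},\qquad H_k(n)=\min\{G_{k-1}(n),G_k(n)\}.
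\]
The MDUMIQE update is
\begin{equation}\label{eq:alg}
\Qh_{n+1}(q_k)=\Qh_n(q_k)\Big(1+\beta H_k(n)\big(q_k-\ind\{X_n\le \Qh_n(q_k)\}\big)\Big).
\end{equation}
The starting values enter our bounds only through
\[
L=\max_k\Big|\log\frac{\Qh_0(q_k)}{Q_0(q_k)}\Big|+\max_{j<K}\ \log^+\frac{1}{\log\big(\Qh_0(q_{j+1})/\Qh_0(q_j)\big)}.
\]

For a stationary stream, we measure the accuracy of the empirical distribution function of $b$ observations by
\[
\omega(b,\varepsilon)=\sup_{\Lambda}\ \Pr\Big(\max_{m\le b}\Big|\sum_{i<m}\big(\ind\{X_i\in\Lambda\}-\Pr(X_0\in\Lambda)\big)\Big|>\varepsilon b\Big),
\]
where $\Lambda$ runs over all open and closed half-lines. Since $F$ may have flat parts and jumps, a bound for all distributions must allow a small error both in probability and in position. We denote the error in probability by $r$. The error in position is measured against the local spread
\[
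S_k=\min\Big\{1,\ \log\frac{Q(q_k+r)}{Q(q_{k-1}-r)},\ \log\frac{Q(q_{k+1}+r)}{Q(q_k-r)}\Big\},
\]
where terms involving $q_0$ or $q_{K+1}$ are omitted. This spread may be zero, so we also use a resolution $s>0$. Neither $r$ nor $s$ is an input of the algorithm.

\begin{theorem}\label{thm:main}
There are $c,C>0$, depending only on $\Delta$, such that the following holds for every strictly stationary stream. Let $0<r\le\Delta/4$, $0<s\le1$, $0<\beta\le cr$ and
\begin{equation}\label{eq:burn}
n\ge\frac{C}{\beta r}\Big(L+\log\frac1{rs}\Big).
\end{equation}
Then, outside an event of probability at most
\begin{equation}\label{eq:fail}
\frac Cr\,\log\Big(\frac1{rs}\Big)\ \omega\big(\lceil1/\beta\rceil,\,cr\big),
\end{equation}
we have for all $k=1,\ldots,K$ that $H_k(n)\le C(S_k+s)$ and
\[
Q(q_k-r)\,e^{-\eta_k}\ \le\ \Qh_n(q_k)\ \le\ Q(q_k+r)\,e^{\eta_k},\qquad \eta_k=\max\{rH_k(n),\,s\}.
\]
\end{theorem}

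\begin{corollary}\label{cor}
\begin{itemize}
\item[(a)] Let the stream be stationary and ergodic. As $\beta\to0$ and $n\beta\to\infty$, the distance from $\Qh_n(q_k)$ to the set $[Q(q_k),Q(q_k+)]$ of all $q_k$-quantiles tends to zero in probability, for every $k$.
\item[(b)] Let the observations be independent and identically distributed. Then \eqref{eq:fail} is at most $Cr^{-1}\log(1/(rs))\,e^{-cr^2/\beta}$. For $\beta\le c$, $r=C\sqrt{\beta\log(1/\beta)}$ and $s\ge e^{-1/\beta}$ it is at most $\beta$, whatever the distribution.
\end{itemize}
\end{corollary}

Part (a) gives the conclusion of Theorem 1 in \cite{hyr}, in the same limit, for every ergodic stream whose target quantiles are unique. Part (b) adds a rate that is uniform over all distributions. The proofs are in Appendix \ref{app:main}.

We now turn to streams that vary with time. Let the $X_n$ be independent, and suppose that the scale
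\[
\sigma_n=\min\Big\{1,\ \min_{j<K}\log\frac{Q_n(q_{j+1})}{Q_n(q_j)}\Big\}
\]
is positive. Assume that there are $\delta\ge0$ and $\kappa\ge3/\Delta$ such that, for all $n$ and $k$,
\begin{itemize}
\item[(D1)] $\sup_x|F_{n+1}(x)-F_n(x)|\le\delta$;
\item[(D2)] $\log\big(Q_n(q_K)/Q_n(q_1)\big)\le\kappa\sigma_n$;
\item[(D3)] $\big|\log\big(Q_n(q_k+u)/Q_n(q_k)\big)\big|\le\kappa\sigma_n|u|$ for $|u|\le1/\kappa$.
\end{itemize}
These conditions allow atoms and arbitrary tails. The quantiles need not stay bounded, and $\sigma_n$ may tend to zero.

\begin{theorem}\label{thm:track}
There are $c,C>0$, depending only on $\Delta$ and $\kappa$, with the following properties.
\begin{itemize}
\item[(a)] Assume (D1)--(D3). If $0<\beta\le c$, $\delta\le c\beta$ and $n\ge C\beta^{-1}\big(L+\log\frac1{\beta\sigma_0}\big)$, then for every $k$
\[
E\Big(\frac{\Qh_n(q_k)}{Q_n(q_k)}-1\Big)^2\le C\sigma_n^2\Big(\beta+\frac{\delta^2}{\beta^2}\Big).
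\]
For small $\delta>0$, the choice $\beta=\delta^{2/3}$ gives the bound $C\sigma_n^2\delta^{2/3}$.
\item[(b)] Let $0<\delta\le1/8$ and $0<\sigma\le1$, and fix $n$ and $k$. For every estimator $\widetilde Q$ based on $X_0,\ldots,X_{n-1}$ there is a stream satisfying (D1)--(D3), with $c\sigma\le\sigma_n\le\sigma$, for which $E\big(\widetilde Q/Q_n(q_k)-1\big)^2\ge c\,\sigma_n^2\delta^{2/3}$.
\end{itemize}
\end{theorem}

Thus an estimator that stores all the data and knows the scale can improve the worst-case error only by a constant factor. The proof is in Appendix \ref{app:track}. The trade-off between $\beta$ and $\delta^2/\beta^2$ is familiar from constant-gain algorithms \cite{bmp}, and the error rate $\delta^{1/3}$ from learning under drift \cite{bl,mu}. What is new here is that \eqref{eq:alg} achieves them from any start and at every scale.

The last result, proved in Appendix \ref{app:clt}, identifies the exact size of the error for a fixed distribution.

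\begin{theorem}\label{thm:clt}
Let the observations be independent and identically distributed, and let $F$ have a derivative $f_k>0$ at each point $Q(q_k)$. Let $H_k^*$ be the value of $H_k$ at the true quantiles, and put $\lambda_k=H_k^*Q(q_k)$. If $\beta\to0$ and $n\beta/\log(1/\beta)\to\infty$, then
\[
\beta^{-1/2}\big(\Qh_n(q_k)-Q(q_k)\big)_{k=1}^K\ \Rightarrow\ N(0,\Sigma),\qquad
\Sigma_{kl}=\frac{\lambda_k\lambda_l\,(\min\{q_k,q_l\}-q_kq_l)}{\lambda_kf_k+\lambda_lf_l}.
\]
\end{theorem}

\noindent\textit{Remark 1}: By Theorem \ref{thm:clt}, the rate in Corollary \ref{cor}(b) cannot be improved by more than the factor $\sqrt{\log(1/\beta)}$. Theorem \ref{thm:track} with $\delta=0$ removes this factor under (D2) and (D3).\\[1mm]
\textit{Remark 2}: The proof of Theorem \ref{thm:main} uses the data only through counts in blocks of length $b=\lceil1/\beta\rceil$, with a tolerance $\varepsilon b$, where $\varepsilon$ is a constant multiple of $r$. Reserving half of this tolerance shows that the theorem still holds if an adversary replaces up to $\varepsilon b/2$ of every $b$ consecutive observations by arbitrary positive values.\\[1mm]
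\textit{Remark 3}: Some restriction on $\beta$ in terms of the probabilities is necessary. Take $(q_1,q_2)=(0.1,0.9)$, estimates $(1,2)$ and $\beta=1/2$. Then $H_1=10/3$, and one observation below $1$ sends the lower estimate to $-1/2$.

\section{Examples}

The first two examples apply the theorems. The last two show their limits.

\medskip\noindent\textit{Coinciding quantiles.} Suppose that $F$ has an atom at $x^*$ with $F(x^*-)<q_k-r$ and $F(x^*)\ge q_{k+1}+r$. Then $S_k=S_{k+1}=0$. Outside the exceptional event of Theorem \ref{thm:main}, both estimates are within a factor $e^{Cs}$ of $x^*$ after a time that is logarithmic in $1/s$. Their steps become very small, but all the other estimates still satisfy their bounds.

\medskip\noindent\textit{A drifting normal stream.} Let the $\log X_n$ be independent and normal, with mean $m_n$ and standard deviation $v_n\le1$. Suppose that $|m_{n+1}-m_n|+|v_{n+1}-v_n|\le\delta v_n$ with $\delta$ small. This includes the exponential of a normal stream with a slow sinusoidal mean, the type simulated in \cite{hyr}. Conditions (D1)--(D3) hold with $\kappa$ depending only on $\Delta$, and $\sigma_n$ is of order $v_n$. With $\beta=\delta^{2/3}$, the relative error is $O(v_n\delta^{1/3})$, even if $v_n=(1-\delta)^n$. In contrast, DUMIQE with step $\lambda$ changes each estimate by a fraction at least $\lambda\Delta$ in every iteration, so its error cannot tend to zero on that stream.

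\medskip\noindent\textit{A slow start.} The term $L/(\beta r)$ in \eqref{eq:burn} is needed. Start from $\Qh_0(q_k)=e^{k-1}$. Draw independent samples with mass $q_1-2r$ at a point too close to zero to be reached in $n$ steps, and the remaining mass at $e^L$, where $L\ge K$. Then $Q(q_1-r)=e^L$. Each increment of $\log\Qh_i(q_1)$ has conditional mean at most $2r\beta/\Delta$ and size at most $2\beta/\Delta$. For $n\le cL/(\beta r)$, Chebyshev's inequality gives $\Qh_n(q_1)\le e^{L/2}$ with probability at least $1-C/L$.

\medskip\noindent\textit{Freezing.} Condition (D1) alone does not ensure tracking. Let $X_i=1$ for $i<N$, with $N$ large. Theorem \ref{thm:main} applies with $\omega=0$ and $s=e^{-c\beta N}$, and gives $H_k(N)+|\log\Qh_N(q_k)|\le Cs$. Since $H_k$ grows by at most a factor $1+C\beta$ per step (see Appendix \ref{app:main}), the estimates stay close to $1$ for a further $cN$ steps, whatever the data. Meanwhile (D1) allows all the mass to move to the point $2$ in $\lceil1/\delta\rceil$ steps.

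\section{Closing remarks}

The step rule of MDUMIQE was designed to keep the estimates in order. We have shown that it also adapts them to the scale of the data, and that for small gains it works on every stationary ergodic stream.

Two questions remain open. We do not know whether the logarithmic factor in Corollary \ref{cor}(b) can be removed for all distributions at once. Also, our constants deteriorate quickly as $\Delta$ decreases. The results therefore concern a fixed set of probabilities and small gains, and they do not cover the value $\beta=0.5$ recommended in \cite{hyr}.

\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

We use two classical inequalities. The maximal ergodic inequality \cite{durrett} states that a stationary sequence $Y_i\ge0$ satisfies
\begin{equation}\label{eq:wiener}
\Pr\Big(\sup_{t\ge1}\frac1t\sum_{i=1}^tY_i>\lambda\Big)\le\frac{EY_1}{\lambda},\qquad\lambda>0.
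\end{equation}
Hoeffding's maximal inequality \cite{hoeffding} states that independent $Y_i\in[0,1]$ satisfy
\begin{equation}\label{eq:hoef}
\Pr\Big(\max_{m\le b}\Big|\sum_{i=1}^m(Y_i-EY_i)\Big|>\varepsilon b\Big)\le2e^{-2\varepsilon^2b}.
\end{equation}
The rest of the argument is deterministic, in the spirit of the pathwise treatment of noise in \cite{kc}. We construct a potential that decreases on every block of typical data and increases by a bounded amount on any other block.

\subsection{Preliminaries}

Put $y_k=\log\Qh(q_k)$, $\xi_i=\log X_i$ and $g_j=y_{j+1}-y_j$, with $g_0=g_K=\infty$. In the appendices, $F$ and $F_n$ denote the distribution functions of the \emph{logarithms} of the data, and $z(p)=\log Q(p)$. We write $\clip t=\min\{\max\{t,0\},1\}$ and $\psi(t)=e^t-1$. For $t>0$ and $u\ge0$,
\begin{equation}\label{eq:psi}
\frac{\psi(t+u)}{\psi(t)}=1+\frac{e^u-1}{1-e^{-t}}\ge1+\frac{u}{\clip t}.
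\end{equation}

For $1\le j<K$ we have $G_j=\phi_j(g_j)$, where $\phi_j(g)=(1-e^{-g})/(1-q_{j+1}+q_je^{-g})$. For $g>0$ the denominator lies in $[\Delta,1]$, and $0<\phi_j'\le\Delta^{-2}$. Hence
\begin{equation}\label{eq:GH}
\tfrac12\clip{g_j}\le G_j\le\tfrac1\Delta\clip{g_j},\qquad
\tfrac12\clip{\min\{g_{k-1},g_k\}}\le H_k\le\tfrac1\Delta\clip{\min\{g_{k-1},g_k\}}.
\end{equation}
Assume $\beta\le\Delta^2/8$. Since $|\log(1+u)-u|\le u^2$ for $|u|\le1/2$,
\begin{equation}\label{eq:step}
\big|y_k(i+1)-y_k(i)-\beta H_k(i)(q_k-I_k(i))\big|\le\beta^2H_k(i)^2,
\end{equation}
where $I_k(i)$ is the indicator in \eqref{eq:alg}. In this appendix we use only that $\ind\{\xi_i<y_k(i)\}\le I_k(i)\le\ind\{\xi_i\le y_k(i)\}$.

One step changes $y_k$ by at most $2\beta H_k$, and so changes $g_j$ by at most $4\beta G_j$. It therefore multiplies each of $g_j$, $G_j$ and $H_k$ by a factor in $[1-4\beta/\Delta^2,1+4\beta/\Delta^2]$. In particular, the estimates remain positive and strictly ordered. A \emph{block} is a run of $b=\lceil1/\beta\rceil$ consecutive steps. The bounds just stated give:
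\begin{itemize}
\item[(S)] Within any block, each of $g_j$, $G_j$ and $H_k$ varies by at most a factor $C$, and the total variations of $H_k$ and $y_k$ are at most $CH_k$.
\end{itemize}
When we discuss a block, a symbol without a time argument denotes the value at its start, and a prime denotes the value at its end.

Let $Z$ consist of the points $z_k^\pm=z(q_k\pm r)$ and the points $z(i\Delta/2)$ for integers $0<i<2/\Delta$. Then $|Z|\le4/\Delta$. Every open interval $(\alpha,\alpha')$ disjoint from $Z$ has mass at most $\Delta/2$. Otherwise some multiple $p$ of $\Delta/2$ would satisfy $F(\alpha)<p<F(\alpha'-)$, and then $\alpha<z(p)<\alpha'$.

Put $\rho=c_1r$ and $\varepsilon=c_0r$. The constant $c_1\le\Delta/2$ is chosen small, and then $c_0\le1$ is chosen small, as required in Lemmas \ref{lem:progress} and \ref{lem:travel}. We assume $\beta\le\varepsilon$. A block is \emph{good} if, for every $\zeta\in Z$, the sums of
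\[
\ind\{\xi_i\le\zeta\}-F(\zeta)\qquad\text{and of}\qquad\ind\{\xi_i<\zeta\}-F(\zeta-)
\]
over every initial segment of the block are at most $\varepsilon b$ in absolute value. Otherwise it is \emph{bad}.

\begin{lemma}\label{lem:motion}
Let $m\le n$ be times in a good block, let $\zeta\in Z$, and put $\tau_j(m,n)=\beta\sum_{m\le i<n}H_j(i)$.
\begin{itemize}
\item[(a)] If $y_j(i)<\zeta$ for $m<i<n$, then $y_j(n)-y_j(m)\ge(q_j-F(\zeta-))\,\tau_j(m,n)-C\varepsilon H_j$.
\item[(b)] If $y_j(i)>\zeta$ for $m<i<n$, then $y_j(n)-y_j(m)\le(q_j-F(\zeta))\,\tau_j(m,n)+C\varepsilon H_j$. This also holds for $\zeta=-\infty$.
\end{itemize}
\end{lemma}
\begin{proof}
In case (a), $I_j(i)\le\ind\{\xi_i<\zeta\}$ for $m<i<n$. Summation by parts and (S) give
\[
\Big|\beta\sum_{m\le i<n}H_j(i)\big(\ind\{\xi_i<\zeta\}-F(\zeta-)\big)\Big|\le\beta\cdot\varepsilon b\cdot CH_j\le C\varepsilon H_j.
\]
The step $i=m$ and the remainders in \eqref{eq:step} contribute at most $C\beta H_j\le C\varepsilon H_j$. Case (b) follows in the same way from $I_j(i)\ge\ind\{\xi_i\le\zeta\}$.
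\end{proof}

We write $\tau_j$ for the sum over the whole block. By (S), $\tau_j\ge cH_j$.

In the next four lemmas we fix an index $k$ and a point $z\in Z$ with $F(z-)\le q_k-r$. We put $d_j=z-y_j$ and $d=d_k$. The choice $z=z_k^-$ will give the lower bound on $y_k$. For the upper bound we use the reflection
\[
\xi\mapsto-\xi,\qquad y_k\mapsto-y_{K+1-k},\qquad q_k\mapsto1-q_{K+1-k},\qquad I_k\mapsto1-I_{K+1-k},\qquad G_j\mapsto G_{K-j}.
\]
It preserves the rule $H_k=\min\{G_{k-1},G_k\}$, the facts \eqref{eq:GH}, \eqref{eq:step} and (S), and the notion of a good block, with $Z$ replaced by $-Z$. Since $F(z_k^+)\ge q_k+r$, the lemmas apply to the point $-z_k^+$ in the reflected system.

\begin{lemma}\label{lem:progress}
On a good block, $d'\le\max\{d-\rho H_k,\ \rho H_k'\}$.
\end{lemma}
\begin{proof}
If $y_k<z$ throughout the block, Lemma \ref{lem:motion}(a) gives $d-d'\ge r\tau_k-C\varepsilon H_k\ge\rho H_k$. Otherwise apply it from the last time at which $y_k\ge z$. This gives $d'\le C\varepsilon H_k\le\rho H_k'$.
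\end{proof}

\subsection{The estimates cannot stall}

Lemma \ref{lem:progress} gives little progress when $H_k$ is much smaller than $d$. Moreover, a small gap need not grow, since it can shrink while an atom lies inside it. We therefore measure gaps differently.

Let $\zeta_1<\cdots<\zeta_{l^*}=z$ be the points of $Z$ up to $z$, and let $\zeta_0=-\infty$. For $j\ge k$, let $W_j$ be a continuous function on $\mathbb R$ with slope
\[
w_{j,l}=\frac1{q_j-F(\zeta_{l+1}-)}\qquad\text{on }(\zeta_l,\zeta_{l+1}),
\]
the last slope being continued beyond $z$. The function $W_j$ is convex. Its slopes lie in $[1,1/r]$, and in $[1,1/\Delta]$ if $j>k$. Define the \emph{travel time} across the gap below $y_j$ by
\[
A_j=W_j(y_j)-W_j(y_{j-1}),
\]
with $A_1=\infty$. Then
\begin{equation}\label{eq:A}
g_{j-1}\le A_j\le g_{j-1}/r\quad(j\ge k),\qquad A_j\le g_{j-1}/\Delta\quad(j>k).
\end{equation}

\begin{lemma}\label{lem:travel}
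There is $a\in(0,1)$, depending only on $\Delta$, with the following property. Let $j\ge\max\{k,2\}$, and suppose that at the end of a block
\begin{equation}\label{eq:small}
g_{j-1}'\le a\clip{d_j'}\qquad\text{and}\qquad g_{j-1}'\le(2a/\Delta)\clip{g_j'}.
\end{equation}
Then $\clip{d_j}\ge\frac12\clip{d_j'}$. If the block is good, then also $d_j'\le d_j$ and $\log A_j'\ge\log A_j+cr$.
\end{lemma}
\begin{proof}
By (S) and \eqref{eq:GH}, $y_j$ moves by at most $Cg_{j-1}'\le Ca\clip{d_j'}$ during the block. Likewise $g_{j-1}(i)\le Ca$ and $G_{j-1}(i)\le CaG_j(i)$ at all times $i$ in the block. For small $a$ we obtain the first claim, and throughout the block
\[
y_j<z,\qquad g_{j-1}\le1,\qquad H_j=G_{j-1}\ge H_{j-1}.
\]
Now let the block be good. Lemma \ref{lem:motion}(a) with $\zeta=z$ gives $d_j'\le d_j$.

To treat $y_j$, cut the block into pieces, working forwards. A piece that starts at time $m$ with $y_j(m)\in[\zeta_l,\zeta_{l+1})$ ends at the first time $n$ with $y_j(n)\ge\zeta_{l+1}$, or at the end of the block if there is no such time. Since $w_{j,l}$ is a subgradient of $W_j$ at $y_j(m)$, Lemma \ref{lem:motion}(a) gives
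\[
W_j(y_j(n))-W_j(y_j(m))\ge w_{j,l}\big(y_j(n)-y_j(m)\big)\ge\tau_j(m,n)-C\varepsilon H_j/r.
\]
The index $l$ increases from piece to piece, so there are at most $|Z|$ pieces. Hence
\begin{equation}\label{eq:lead}
W_j(y_j')-W_j(y_j)\ge\tau_j-Cc_0H_j.
\end{equation}

To treat $y_{j-1}$, work backwards. A piece that ends at time $n$ with $y_{j-1}(n)\in(\zeta_l,\zeta_{l+1}]$ starts at the last time $m<n$ with $y_{j-1}(m)\le\zeta_l$, or at the start of the block if there is no such time. Now $w_{j,l}$ is a subgradient of $W_j$ at $y_{j-1}(n)$, and Lemma \ref{lem:motion}(b) gives
\[
W_j(y_{j-1}(n))-W_j(y_{j-1}(m))\le w_{j,l}\big(q_{j-1}-F(\zeta_l)\big)\tau_{j-1}(m,n)+C\varepsilon H_{j-1}/r.
\]
The interval $(\zeta_l,\zeta_{l+1})$ has mass at most $\Delta/2$, and $q_{j-1}\le q_j-\Delta$. Therefore
\[
w_{j,l}\big(q_{j-1}-F(\zeta_l)\big)\le w_{j,l}\big(q_j-F(\zeta_{l+1}-)-\Delta/2\big)\le1-\Delta/2.
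\]
Again there are at most $|Z|$ pieces. As $H_{j-1}\le H_j$ throughout the block,
\begin{equation}\label{eq:follow}
W_j(y_{j-1}')-W_j(y_{j-1})\le(1-\Delta/2)\tau_j+Cc_0H_j.
\end{equation}
Subtracting \eqref{eq:follow} from \eqref{eq:lead} gives $A_j'-A_j\ge cH_j$ when $c_0$ is small. Finally, $H_j=G_{j-1}\ge g_{j-1}/2\ge rA_j/2$.
\end{proof}

An estimate can also be held back by its upper neighbour. To account for this, we compare all the gaps from index $k$ upwards, using geometric weights. Put
\[
B_j=\frac{a^{K+1-j}\clip{d_j}}{A_j},\qquad P=\max_{k\le j\le K}\log^+B_j.
\]

\begin{lemma}\label{lem:P}
On any block, $P'\le P+\log(C/r)$. On a good block, $P'\le(P-cr)^+$. In any state with $P=0$,
\begin{equation}\label{eq:P0}
\clip{g_k}\ge\tfrac\Delta2\,a^{K-k}\clip d\qquad\text{and}\qquad H_k\ge cr\clip d.
\end{equation}
\end{lemma}
\begin{proof}
In any state and for any $j\ge k$, at least one of the following holds:
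\begin{itemize}
\item[(i)] $\clip{g_j}\ge\frac12\clip{d_j}$;
\item[(ii)] $j<K$, $g_j\le1$ and $\clip{d_{j+1}}\ge\frac12\clip{d_j}$.
\end{itemize}
This follows from $g_K=\infty$ and $d_{j+1}=d_j-g_j$.

For the first two claims we may assume $P'=\log B_j'>0$ for some $j$. Then $j\ge2$ and $g_{j-1}'\le A_j'<a\clip{d_j'}$, which is the first condition in \eqref{eq:small}. In case (i), applied at the end of the block, the second condition follows at once. In case (ii), $B_j'\ge B_{j+1}'$ and \eqref{eq:A} give
\[
g_{j-1}'\le A_j'\le2aA_{j+1}'\le(2a/\Delta)\clip{g_j'}.
\]
So Lemma \ref{lem:travel} applies. On a good block it gives $P\ge\log B_j\ge P'+cr$. On any block we have $\clip{d_j}\ge\frac12\clip{d_j'}$, and $A_j\le CA_j'/r$ by (S) and \eqref{eq:A}. Hence $P\ge P'-\log(C/r)$.

Now let $P=0$ and apply the alternative with $j=k$. In case (i) the first bound in \eqref{eq:P0} is clear. In case (ii), $B_{k+1}\le1$ gives $g_k\ge\Delta A_{k+1}\ge\frac\Delta2a^{K-k}\clip d$. Moreover, $B_k\le1$ gives $g_{k-1}\ge rA_k\ge cr\clip d$. The bound on $H_k$ follows from \eqref{eq:GH}.
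\end{proof}

\subsection{The potential}

Put $R=\log(\psi(d)/s)$ if $d>\max\{s,\rho H_k\}$, and $R=0$ otherwise. In the first case $R>0$. We add to $R+P$ a bounded correction, which makes the decrease on a good block of order $r$. For $d>0$, put
\[
\ell=a^{K+1-k}\clip d,\qquad\bar w=\frac{W_k(y_k)-W_k(y_k-\ell)}{\ell},\qquad\Theta=\log\frac{\max\{B_k,\,1/\bar w\}}{r}.
\]
Since $B_k=\ell/A_k$, the maximum equals $1/\bar w$ if $g_{k-1}\ge\ell$, and $B_k$ otherwise. Since $1\le\bar w\le1/r$, we have $0\le\Theta\le P+\log(1/r)$. Define
\[
\Phi=\begin{cases}R+P+\log(1/r)&\text{if }P>0,\\ R+\Theta&\text{if }P=0<R,\\ 0&\text{if }P=R=0.\end{cases}
\]
Then $R+P\le\Phi\le R+P+\log(1/r)$, and $\Phi\ge R+\Theta$ whenever $R>0$.

\begin{lemma}\label{lem:Phi}
With $J=C\log(1/(rs))$ and $\gamma=cr$, we have $\Phi'\le\Phi+J$ on any block and $\Phi'\le(\Phi-\gamma)^+$ on a good block.
\end{lemma}
\begin{proof}
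On any block, $d'\le d+C$. If $d\le1$, this gives $R'\le C+\log(1/s)$. If $d>1$, then $R=\log(\psi(d)/s)$ because $\rho H_k\le1$, and so $R'\le R+C$. The first claim now follows from Lemma \ref{lem:P}.

Let the block be good. If $R'>0$, then $d'>\max\{s,\rho H_k'\}$, so Lemma \ref{lem:progress} gives $d\ge d'+\rho H_k$. Then $R>0$, and by \eqref{eq:psi}
\begin{equation}\label{eq:Rdrop}
R-R'\ge\log\big(1+\rho H_k/\clip{d'}\big).
\end{equation}
In particular, $R'\le R$ on every good block. If $P'>0$, Lemma \ref{lem:P} gives $P\ge P'+cr$, and hence $\Phi'\le\Phi-cr$. If $P'=R'=0$, there is nothing to prove.

It remains to treat $P'=0<R'$. Here it is enough to show $R'+\Theta'\le R+\Theta-cr$. We have $0<d'<d$, so both endpoints of $[y_k-\ell,y_k]$ have moved to the right. By convexity, $\bar w'\ge\bar w$.

If $g_{k-1}'\ge\ell'$, then $\Theta'=\log(1/(r\bar w'))\le\Theta$. Also $H_k\ge c\clip{d'}$, by the first bound in \eqref{eq:P0}, \eqref{eq:GH} and (S). So \eqref{eq:Rdrop} gives $R'\le R-cr$.

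If $g_{k-1}'<\ell'$, then $k\ge2$, and the first bound in \eqref{eq:P0} shows that \eqref{eq:small} holds with $j=k$. Lemma \ref{lem:travel} gives $\Theta'=\log(B_k'/r)\le\log(B_k/r)-cr\le\Theta-cr$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Write $n=n_0+Tb$ with $0\le n_0<b$, and divide the steps from $n_0$ to $n$ into $T$ blocks. Let $\Phi$ be any of the $2K$ potentials belonging to the points $z_k^-$ and, after reflection, $z_k^+$. By (S) and \eqref{eq:A}, at time $n_0$ we have $P\le L+C$ and $R\le L+C+\log(1/s)$. Thus \eqref{eq:burn} gives $T\ge1$ and $\Phi(n_0)\le\gamma T/2$.

We look backwards in time, as in Loynes' analysis of queues \cite{loynes}. Let $N_t$ be the number of bad blocks among the last $t$. Suppose that $\Phi(n)>0$. Let $t$ be the least integer in $\{1,\ldots,T\}$ with $\Phi(n-tb)=0$, or let $t=T$ if there is none. In both cases $\Phi(n-tb)\le\gamma t/2$, and $\Phi$ is positive at the end of each of the last $t$ blocks. Lemma \ref{lem:Phi} gives
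\[
0<\Phi(n)\le\gamma t/2+JN_t-\gamma(t-N_t),\qquad\text{so that}\qquad\frac{N_t}t>\frac{\gamma}{2(J+\gamma)}.
\]
Extend the stream to a two-sided stationary sequence. The indicators of the bad blocks, read backwards from time $n$, are stationary with mean at most $2|Z|\,\omega(b,\varepsilon)$. By \eqref{eq:wiener}, the probability that the last inequality holds for some $t$ is at most \eqref{eq:fail}.

Outside this event, all $2K$ potentials vanish at time $n$. Then so do the corresponding $R$, which means that $z_k^--\eta_k\le y_k(n)\le z_k^++\eta_k$ for all $k$. Consequently, at time $n$,
\[
g_j\le z_{j+1}^+-z_j^-+2s+2rG_j.
\]
Since $r\le\Delta/4$, \eqref{eq:GH} gives $2rG_j\le g_j/2$. Hence $g_j\le2(z_{j+1}^+-z_j^-)+4s$, and $H_k(n)\le C(S_k+s)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
For an ergodic stream, the ergodic theorem and the Glivenko--Cantelli argument show that the sum of $m$ terms in the definition of $\omega$ is almost surely $o(m)$, uniformly in $\Lambda$. Its maximum over $m\le b$ is then $o(b)$, so $\omega(b,\varepsilon)\to0$ as $b\to\infty$ for each $\varepsilon>0$. Apply Theorem \ref{thm:main} with $s=r$ fixed, so that $\eta_k\le r/\Delta$, and then let $r\to0$. This proves (a). Part (b) follows from \eqref{eq:hoef}.
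\end{proof}

\section{Proof of Theorem \ref{thm:track}}\label{app:track}

Constants may now depend on $\kappa$. We use the lemmas of Appendix \ref{app:main} with $r=1/(4\kappa)$, so that $\rho\le\Delta/(8\kappa)$. Put $z_n(p)=\log Q_n(p)$. If $u=|n-m|\delta\le1/\kappa$, then (D1) gives $z_m(q_k-u)\le z_n(q_k)\le z_m(q_k+u)$. By (D3),
\begin{equation}\label{eq:move}
|z_n(q_k)-z_m(q_k)|\le\kappa\sigma_mu,\qquad|\sigma_n-\sigma_m|\le2\kappa\sigma_mu.
\end{equation}

\medskip\noindent\textit{Step 1: a fixed reference distribution.} Fix $m$ and take $F=F_m$, $\sigma=\sigma_m$ and $z_k=z_m(q_k)$. Put $e_k=y_k-z_k$ and $\|e\|=\max_k|e_k|$. By (D3), $|z_k^\pm-z_k|\le\sigma/4$. Let $\bar P$ be the largest of the $2K$ quantities $P$ belonging to the points $z_k^\pm$, and put
\[
D=\max_k\max\{z_k^--y_k,\ y_k-z_k^+,\ 0\},\qquad\bar R=\log^+\frac{\psi(D)}{\sigma},\qquad\Psi=\bar P+\bar R.
\]
We have $D\le\|e\|\le D+\sigma/4$. By (D2) and \eqref{eq:GH},
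\begin{equation}\label{eq:Hup}
H_k\le\Delta^{-1}\clip{2\kappa\sigma+2D}.
\end{equation}
For $t\ge0$ we have $\psi(t+u)=\psi(t)+e^t\psi(u)$ and $e^t\clip{\sigma+t}\le\sigma+2\psi(t)$. Hence
\begin{equation}\label{eq:psi2}
\psi(t+u)\le C(\psi(t)+\sigma)\qquad\text{whenever }0\le u\le C\clip{\sigma+t}.
\end{equation}
We claim that, for a constant $\gamma>0$,
\begin{equation}\label{eq:Psi}
\Psi'\le\Psi+C\ \text{ on any block},\qquad\Psi'\le(\Psi-\gamma)^+\ \text{ on a good block}.
\end{equation}
The first bound follows from Lemma \ref{lem:P}, (S), \eqref{eq:Hup} and \eqref{eq:psi2}.

For the second, suppose that $\bar R'>0$, and let $k$ attain the maximum in $D'$. By \eqref{eq:Hup}, $\rho H_k'\le(\sigma+D')/4$. So $D'\le\rho H_k'$ would force $D'\le\sigma/3$ and $\bar R'=0$. Lemma \ref{lem:progress} therefore gives $D\ge D'+\rho H_k$, and in particular $\bar R'\le\bar R$. If also $\bar P'=0$, then \eqref{eq:P0}, (S) and \eqref{eq:psi} give $\bar R'\le\bar R-c$. Since $\bar P'\le(\bar P-c)^+$ by Lemma \ref{lem:P}, the claim follows.

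\medskip\noindent\textit{Step 2: changing the reference distribution.} Put
\[
U=\max_{j<K}\log^+\frac{\clip{\sigma+|e_j|}}{g_j},\qquad V=\log^+\frac{\psi(\|e\|)}{\sigma}.
\]
We show that $|\Psi-U-V|\le C$. By \eqref{eq:psi2}, $|\bar R-V|\le C$. By \eqref{eq:A} and (D2), every ratio $B$ that involves the gap $g_j$ is at most $\clip{\kappa\sigma+|e_j|}/g_j$. Hence $\bar P\le U+C$. Conversely, the definition of $\bar P$ and \eqref{eq:A} give
\[
\clip{z_{j+1}^--y_j}\le g_j+\clip{z_{j+1}^--y_{j+1}}\le Ce^{\bar P}g_j,\qquad\clip{y_j-z_j^+}\le Ce^{\bar P}g_j.
\]
Since $z_{j+1}-z_j\ge\sigma$,
\[
\max\{z_{j+1}^--y_j,\ y_j-z_j^+\}\ge\max\{3\sigma/4-e_j,\ e_j-\sigma/4\}\ge(\sigma+|e_j|)/6.
\]
Thus $U\le\bar P+C$.

Now replace $F_m$ by $F_n$, where $|n-m|\delta\le r$, keeping the estimates fixed. By \eqref{eq:move}, each target moves by at most $\sigma/4$, and $\sigma$ changes by a factor in $[1/2,3/2]$. So $U+V$ increases by at most a constant. Hence $\Psi$ increases by at most a constant $C_*$.

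\medskip\noindent\textit{Step 3: stability.} Divide time into epochs of $T=\lceil(C_*+1)/\gamma\rceil$ blocks. In each epoch, use the distribution at its start as the reference. The condition $\delta\le c\beta$ ensures that $Tb\delta\le\varepsilon/2\le r$. By (D1) and \eqref{eq:hoef}, an epoch contains a bad block with probability at most $p=Ce^{-c/\beta}$, and this event is independent of the earlier epochs.

Let $Y_i$ be the value of $(\Psi-C_*)^+$ at the start of epoch $i$. By \eqref{eq:Psi} and Step 2, $Y_{i+1}\le(Y_i-1)^+$ if epoch $i$ has no bad block, and $Y_{i+1}\le Y_i+C$ always. For small $\beta$, the numbers $M_i=E[e^{2Y_i}\ind\{Y_i>0\}]$ therefore satisfy
\[
M_{i+1}\le e^{-2}M_i+Cp(M_i+1)\le e^{-1}M_i+Cp.
\]
Hence $M_i\le e^{2Y_0-i}+Cp$, where $Y_0\le L+\log(1/\sigma_0)+C$.

For a time $n$ in epoch $i$, let $\mathcal E_n=\{Y_i=0\}$, and let $e(n)$, $U_n$ and $V_n$ be computed from $y(n)$ and $F_n$. By (S), \eqref{eq:Hup} and \eqref{eq:psi2}, $U+V$ increases by at most a constant during any part of a block. Together with Step 2, this gives $U_n+V_n\le Y_i+C$. Therefore
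\begin{equation}\label{eq:offE}
E\big[e^{2V_n}\ind_{\mathcal E_n^c}\big]\le C\beta^2\qquad\text{for }n\ge n_1=\Big\lceil\frac C\beta\Big(L+\log\frac1{\beta\sigma_0}\Big)\Big\rceil.
\end{equation}
On $\mathcal E_n$ we have $V_n\le C$ and $H_k(n)\ge c\sigma_n$. On every outcome, $\|e(n)\|+H_k(n)\le C\sigma_ne^{V_n}$.

\medskip\noindent\textit{Step 4: the mean squared error.} Fix $k$ and put $u_n=e_k(n)/\sigma_n$. By \eqref{eq:step} and \eqref{eq:move},
\begin{equation}\label{eq:u}
u_{n+1}=u_n+\beta\frac{H_k(n)}{\sigma_n}\big(q_k-I_k(n)\big)+O\big((\beta^2+\delta)e^{V_n}\big).
\end{equation}
Let $0<t<\min\{|u_n|,1\}/\kappa$. If $u_n>0$, then (D3) gives $z_n(q_k+t)<y_k(n)$, so $F_n(y_k(n))\ge q_k+t$. If $u_n<0$, it gives $z_n(q_k-t)>y_k(n)$, so $F_n(y_k(n))<q_k-t$. Hence
\[
u_n\big(F_n(y_k(n))-q_k\big)\ge\min\{u_n^2,|u_n|\}/\kappa,
\]
and on $\mathcal E_n$ this is at least $cu_n^2$. Squaring \eqref{eq:u} and using $\delta\le\beta$, we find on $\mathcal E_n$ that
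\begin{align*}
E[u_{n+1}^2\mid X_0,\ldots,X_{n-1}]&\le(1-2c\beta)u_n^2+C(\beta^2+\delta)|u_n|+C\beta^2\\
&\le(1-c\beta)u_n^2+C(\beta^2+\delta^2/\beta).
\end{align*}
Outside $\mathcal E_n$ we use $u_{n+1}^2\le Ce^{2V_n}$ and \eqref{eq:offE}. This gives
\[
Eu_{n+1}^2\le(1-c\beta)Eu_n^2+C(\beta^2+\delta^2/\beta)\quad(n\ge n_1),\qquad Eu_{n_1}^2\le C.
\]
So $Eu_n^2\le C(\beta+\delta^2/\beta^2)$ for $n\ge n_1+C\beta^{-1}\log(1/\beta)$. Finally, $|\Qh_n(q_k)/Q_n(q_k)-1|\le\psi(|e_k(n)|)$. This is at most $C\sigma_n|u_n|$ on $\mathcal E_n$, and at most $\sigma_ne^{V_n}$ always. Another use of \eqref{eq:offE} proves (a).

\medskip\noindent\textit{Step 5: the lower bound.} We use Le Cam's two-point method. Let $\xi_i/\sigma$ have the distribution function $t-\theta_it(1-t)$ on $[0,1]$. In the first stream $\theta_i=0$, and in the second $\theta_i=(\delta^{1/3}-|n-i|\delta)^+\le1/2$. Both satisfy (D1). The densities $1+\theta_i(2t-1)$ lie in $[1/2,3/2]$, so each $z_i(\cdot)$ has slope in $[2\sigma/3,2\sigma]$. Hence $2\Delta\sigma/3\le\sigma_i\le\sigma$ and $\kappa\sigma_i\ge2\sigma$, which gives (D2) and (D3).

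The Kullback--Leibler divergence of the second law of $(X_0,\ldots,X_{n-1})$ from the first is at most the sum of the $\chi^2$-divergences of the coordinates. This sum is $\sum_{i<n}\theta_i^2/3\le1/9$. By Pinsker's inequality, the total variation distance is less than $1/4$. The two values of $Q_n(q_k)$ lie in $[1,3]$ and differ by at least $\frac23\sigma\delta^{1/3}q_k(1-q_k)$. Under one of the two streams, any estimator errs by at least half of this difference with probability at least $3/8$. This proves (b). \qed

\section{Proof of Theorem \ref{thm:clt}}\label{app:clt}

Constants may now depend on the distribution and on the starting values. Put $z_k=z(q_k)$. The function $F$ has the positive derivative $f_kQ(q_k)$ at $z_k$. So $F(z_k)=q_k$, the points $z_k$ are distinct, and $|z(q_k+u)-z_k|=O(|u|)$ as $u\to0$. Thus (D1)--(D3) hold with $\delta=0$ and some $\kappa$. Step 4 above gives $E\|e(i)\|^2=O(\beta)$, uniformly for $i\ge m=\lceil n/2\rceil$.

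With this bound we can use the standard linearization of stochastic approximation \cite{bmp}. Put $\mu_k=\lambda_kf_k$. By \eqref{eq:step},
\[
e_k(i+1)=(1-\beta\mu_k)e_k(i)+\beta H_k^*\big(q_k-\ind\{\xi_i\le z_k\}\big)+\beta\alpha_i+\beta\nu_i,
\]
where
\begin{align*}
\alpha_i&=\mu_ke_k(i)-H_k(i)\big(F(y_k(i))-q_k\big)+O(\beta),\\
\nu_i&=H_k(i)\big(F(y_k(i))-I_k(i)\big)-H_k^*\big(q_k-\ind\{\xi_i\le z_k\}\big).
\end{align*}
The function $H_k$ is bounded and is continuous at the true quantiles, and $F$ is differentiable at $z_k$. So for every $\eta>0$ there is $C_\eta$ with
\[
|\alpha_i|\le\eta\|e(i)\|+C_\eta\|e(i)\|^2+C\beta,\qquad E[\nu_i^2\mid X_0,\ldots,X_{i-1}]\le\eta+C_\eta\|e(i)\|^2.
\]
Hence $E|\alpha_i|=o(\sqrt\beta)$ and $E\nu_i^2=o(1)$, uniformly for $i\ge m$. Moreover, the $\nu_i$ are martingale differences.

Iterate the recursion from $m$ to $n$. The initial term $(1-\beta\mu_k)^{n-m}e_k(m)$ and the contribution of the $\alpha_i$ are $o(\sqrt\beta)$ in $L^1$. The contribution of the $\nu_i$ has mean zero and variance $o(\beta)$. Therefore
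\[
\beta^{-1/2}e_k(n)=\sqrt\beta\,H_k^*\sum_{m\le i<n}(1-\beta\mu_k)^{n-1-i}\big(q_k-\ind\{\xi_i\le z_k\}\big)+o_{\Pr}(1).
\]
The summands form independent centred vectors of size $O(\sqrt\beta)$. The covariance of the $k$th and $l$th sums converges to
\[
\frac{H_k^*H_l^*\,(\min\{q_k,q_l\}-q_kq_l)}{\mu_k+\mu_l}.
\]
The Lindeberg--Feller theorem gives the joint normal limit of $\beta^{-1/2}e(n)$. Since $\Qh_n(q_k)=Q(q_k)\exp(e_k(n))$, the delta method completes the proof. \qed

\end{document}
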